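# Revealing Negative Role Models Near-Optimally in Planar and Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Naggita, Walter and Wang study a planner who reveals the labels of $K$ role models so that as many agents as possible emulate a positive one. Revealing negative role models makes welfare non-submodular, and their guarantee degrades linearly with the number of negative neighbors an agent may have. We remove this dependence when influence follows distance in the plane or in a network that excludes a fixed minor. Labels are arbitrary, degrees are unbounded, and each agent may weight role models by any nonincreasing function of distance.

For these instances we give a deterministic polynomial-time approximation scheme (PTAS) for revealing negative role models, and a $(3/4-\varepsilon)$-approximation when both kinds may be revealed. If only the negative role models obey the geometric assumption, we obtain $1-1/e-\varepsilon$, which is optimal unless $\mathrm P=\mathrm{NP}$. These algorithms never exceed the budget.

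We also prove two limits. With both kinds of reveal, planar networks admit no PTAS unless $\mathrm P=\mathrm{NP}$. In three dimensions there is no constant-factor approximation under the Exponential Time Hypothesis. Finally, if the budget need only hold in expectation, $1-1/e-\varepsilon$ is achievable on every weighted graph.

## 1 Introduction

Suppose a county agency knows which local tax preparers are reliable and can publish its findings on $K$ of them. Residents mostly use preparers near home. An endorsement helps everyone who knows the endorsed preparer. A warning only moves residents to their other options, so in a district with many bad preparers it achieves little until most of them have been named. The agency must therefore choose groups of warnings, and these groups overlap.

Blum, Naggita, Walter and Wang [BNWW26] model this as a bipartite graph between $n$ agents and their possible role models, called targets. Greedy selection achieves $1-1/e$ when only positive targets are revealed. Once negative targets are allowed, its ratio can fall to $O(1/\sqrt n)$. Their proxy-greedy algorithm achieves $(1-1/e)/c$ if each agent has at most $c$ negative neighbors. Their experiments use distance-threshold and nearest-neighbor graphs, and they leave weighted emulation for future work.

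We ask whether geometry can replace the bound on $c$. It does not rescue either greedy algorithm. Place $\sqrt n+1$ negative targets at the origin, $n$ agents on the unit circle, and a positive target at $2x$ for each agent $x$. With threshold $1$, this is the bad example of [BNWW26], and both algorithms have ratio $O(1/\sqrt n)$. We show that a different algorithm succeeds.

**Contributions.** Our positive results allow weighted edges. They apply to the welfare gain, and hence also to welfare.

1. We define *flat* instances. They include all instances whose weights are nonincreasing in distance, in a normed plane or in a network with a fixed excluded minor (Section 2.1). If the negative side of an instance is flat, we give a deterministic PTAS for revealing negative targets (Section 3). This is our main result. The algorithm needs no locations, only the weighted graph.

2. When both kinds of target may be revealed, we achieve $1-1/e-\varepsilon$ if the negative side is flat. This is optimal for that class unless $\mathrm P=\mathrm{NP}$. We achieve $3/4-\varepsilon$ if the whole instance is flat. On arbitrary graphs we achieve $1-1/e-\varepsilon$ with a budget that holds in expectation (Section 4).

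3. With both kinds of reveal, planar networks admit no PTAS unless $\mathrm P=\mathrm{NP}$. On threshold graphs in $\mathbb R^3$, estimating the optimum is at least as hard as for Densest $k$-Subgraph, up to a constant factor. Thus, under the Exponential Time Hypothesis (ETH), threshold and nearest-neighbor graphs in $\mathbb R^d$ admit a constant-factor approximation exactly when $d\le2$ (Section 5).

### 1.1 Related Work

**Disclosure and choice sets.** The model is due to [BNWW26]. With weights, revealing a negative target amounts to deleting an alternative in a multinomial logit model. Tomlinson and Benson [TB20] study related problems of steering a group by editing its choice set.

**Geometric coverage and exposure.** Revealing positive targets is a maximum coverage problem. Geometric versions are treated in [CDRS18, BCM26], and we use the PTAS of [CDRS18]. Closest to the negative side is the maximum exposure problem of Kumar, Sintos and Suri [KSS19], in which one deletes $k$ ranges to uncover as many points as possible. They give a PTAS for translates of a rectangle and bicriteria algorithms for more general ranges. See [RZ22] for a minimization variant. In those problems a point counts only when all its ranges are deleted. Our agents also benefit from partial deletions, so an optimal solution need not be a union of neighborhoods. Much of Section 3 deals with this difference.

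**Supports and separators.** Planar supports are a standard tool for geometric set systems [RR20]. Lemma 1 rests on a separator bound of the kind known for string graphs and induced-minor-free graphs [Mat14, Lee17, KL24, DRSW26]. We prove a weaker bound directly, because we need a deterministic algorithm that loses no logarithm of the input size. The random embedding of a subdivided clique comes from that literature. We also use exhaustive sampling [AKK99], the Lovász extension [Lov83], and the rounding for separable assignment of [FGMS11].

## 2 Problem Formulation

There are $n$ agents $\mathcal X$ and $m$ targets $\mathcal T=\mathcal T^+\cup\mathcal T^-$. Agent $x$ has a neighborhood $N(x)\subseteq\mathcal T$ and rational weights $w_x(t)$, positive on $N(x)$ and zero elsewhere. Unit weights give the model of [BNWW26]. For $S\subseteq\mathcal T$, write
$$\delta_x=w_x(\mathcal T^+),\qquad d_x=w_x(\mathcal T^-),\qquad u_x(S)=w_x(\mathcal T^-\setminus S).$$

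**How agents choose.** Suppose the labels of $S$ are revealed. An agent follows a revealed positive neighbor if it has one. Otherwise it picks an unrevealed neighbor with probability proportional to weight. Its probability of emulating a positive target is
$$Q^S(x)=\begin{cases}1&\text{if }S\cap N(x)\cap\mathcal T^+\neq\emptyset,\\[2pt] \dfrac{\delta_x}{\delta_x+u_x(S)}&\text{otherwise.}\end{cases}$$
Disclosure does not affect agents with $\delta_x=0$ or $d_x=0$, so we discard them.

**What the planner maximizes.** Welfare is $F(S)=\sum_xQ^S(x)$, and the gain is $G(S)=F(S)-F(\emptyset)$. Let $F^\star$ and $G^\star$ be their maxima over $|S|\le K$, where $1\le K\le m$. An $\alpha$-approximation for $G$ is also one for $F$.

### 2.1 Flat Instances

The *level sets* of agent $x$ are the sets $\{t:w_x(t)\ge\theta\}$ for $\theta>0$. With unit weights, the only nonempty one is $N(x)$.

**Definition 2.1.** Let $h\ge3$. An instance is *$h$-flat* if every $Y\subseteq\mathcal T$ is the vertex set of a $K_h$-minor-free graph in which $N\cap Y$ is connected or empty for every level set $N$. Such a graph is a *support* on $Y$. The instance is *negatively $h$-flat* if this holds for every $Y\subseteq\mathcal T^-$.

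**Proposition 1.** *Place agents and targets at vertices of a connected $K_h$-minor-free network with positive edge lengths. Let each agent list the targets by increasing distance, breaking ties by a common fixed order. If every $w_x$ is nonincreasing along the list of $x$, the instance is $h$-flat. The same holds with $h=5$ in any normed plane.*

The proof is in Appendix A. The proposition covers thresholds that vary by agent, nearest-neighbor graphs, and weights that decay polynomially or exponentially with distance.

Excluding a minor is necessary for a family of networks to restrict the instances at all. Suppose a bipartite graph is a minor of a network. Give edges inside branch sets tiny lengths, give length $1$ to the edges representing the minor, and give all others length $3$. Threshold $3/2$ then realizes that bipartite graph.

## 3 Revealing Negative Targets

In this section, targets are negative and level sets are intersected with $\mathcal T^-$. For use in Section 4, we allow rational multipliers $\omega_x\ge0$ and put
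$$g_x(R)=\omega_x\big(Q^R(x)-Q^\emptyset(x)\big),\qquad g(R)=\sum_xg_x(R).$$
Let $R^\star$ maximize $g$ over $R\subseteq\mathcal T^-$ with $|R|\le K$, and let $W=g(R^\star)$.

**Theorem 1.** *For every fixed $h$ and $\varepsilon>0$, a deterministic polynomial-time algorithm takes a negatively $h$-flat instance and returns $R\subseteq\mathcal T^-$ with $|R|\le K$ and $g(R)\ge(1-\varepsilon)W$.*

Throughout, $1/\varepsilon$ is an integer of size at least $40$. A *constant* depends only on $h$ and $\varepsilon$.

**Overview of Algorithm 1.** Withdrawing a small fraction of the reveals can destroy almost all of the gain, so we cannot overspend and then scale back. We instead guess a *core* of targets that must be revealed. The core is chosen so that the rest of a near-optimal solution can grow by a factor $1+\gamma$ and still fit the budget (Section 3.2). We then complete the core by rounding a concave program, using only that slack (Section 3.3).

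> **Algorithm 1: Core and Completion**
> 1. Compute the list of cores and the constant $\gamma$ from Lemma 4.
> 2. For each core $C$ and each integer $0\le k\le|\mathcal T^-\setminus C|$ with $|C|+(1+\gamma)k\le K$, run the algorithm of Lemma 5.
> 3. Return the best set found.

### 3.1 Preliminaries

**The objective.** Put $\kappa_x=\omega_x\delta_x/(\delta_x+d_x)^2$. Then
$$g_x(R)=\kappa_x\big(d_x-u_x(R)\big)+\varphi_x(u_x(R)),\qquad \varphi_x(u)=\kappa_x\frac{(d_x-u)^2}{\delta_x+u}.$$
The first terms sum to a linear function $L(R)=\sum_{t\in R}\ell_t$ with $\ell_t\ge0$. On $[0,d_x]$, the function $\varphi_x$ is nonnegative, convex and nonincreasing. Hence $\sigma_x=-\varphi_x'$ is nonnegative and nonincreasing. Differentiating gives
$$u\,\sigma_x(u)\le 2\big(\kappa_x(d_x-u)+\varphi_x(u)\big).\tag{1}$$
At $u=u_x(R)$, the right side equals $2g_x(R)$.

We can write $w_x$ on $\mathcal T^-$ as $\sum_N\alpha_{x,N}\mathbf 1_N$, where $N$ ranges over the chain of level sets of $x$ and $\alpha_{x,N}\ge0$. Thus
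$$u_x(R)=\sum_N\alpha_{x,N}\,|N\setminus R|.\tag{2}$$

**Sampling.** The level sets have VC dimension less than $h$, since a support on a shattered set is complete. The dual set system therefore also has bounded VC dimension [Mat02]. We use the following form of the Vapnik–Chervonenkis theorem [VC71]. For any distribution on the points of a system of bounded VC dimension, some multiset of $\mathrm{poly}(1/\zeta)$ points estimates the probability of every set within $\pm\zeta$. We call this multiset a *$\zeta$-sample*.

**Lemma 1 (covering).** *For each $\beta\in(0,1)$ there is $\Lambda(\beta)=O_h(\beta^{-5})$, at least $1$, with the following property. Given a negatively $h$-flat instance, $B\subseteq\mathcal T^-$ and $s\ge1$, we can compute in deterministic polynomial time a family of pieces with union $B$ such that:*

- *each piece has size at most $\Lambda(\beta)s$;*
- *the sizes of the pieces sum to at most $(1+\beta)|B|$;*
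- *for each level set $N$ with $|N\cap B|\le s$, some piece contains $N\cap B$.*

The proof is in Appendix B. For the rest of the section, the instance is negatively $h$-flat and $\eta=\varepsilon/\Lambda(1/4)$.

**Lemma 2 (trimming).** *There is a constant integer $r\ge1$ with the following property. For each agent $x$, let $I_x$ be a level set, possibly empty, and let $v_x\ge0$, with $\sum_xv_x\le W$. Then there is a union $C$ of at most $r$ of the sets $I_x$ such that every $B\subseteq\mathcal T^-\setminus C$ with $|B|\ge1/\eta$ has a random subset $Z$ satisfying*
$$\varepsilon|B|\le|Z|\le2\varepsilon|B|,\qquad \Pr[t\in Z]\le4\varepsilon\ \text{ for all }t,\qquad \mathbb E\sum_{x:\,I_x\cap Z\ne\emptyset}v_x\le5\varepsilon W.$$

*Proof.* Take an $\varepsilon\eta$-sample of the agents, weighted by $v$, for the sets $\{x:t\in I_x\}$. Let $C$ be the union of the sampled $I_x$, or $\emptyset$ if $v=0$. Every $t\notin C$ satisfies $\sum_{x:t\in I_x}v_x\le\varepsilon\eta W$. Summing over $t\in B$ shows that the agents with $|I_x\cap B|>\eta|B|$ have total weight at most $\varepsilon W$.

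Apply Lemma 1 to $B$ with $\beta=1/4$ and $s=\eta|B|$. The pieces have size at most $\varepsilon|B|$. At least $3|B|/4$ targets are *private*, meaning that they lie in exactly one piece. Merge the private parts of the pieces greedily into groups of size between $\varepsilon|B|$ and $2\varepsilon|B|$. Fewer than $\varepsilon|B|$ private targets are left over, so there are at least $1/(4\varepsilon)$ groups.

Let $Z$ be a uniformly random group. If $|I_x\cap B|\le s$, then $I_x\cap B$ lies in one piece and so meets at most one group. The claimed bounds follow. ∎

### 3.2 Finding a Core

We first find a good solution whose distance from a simple set is at most a constant times its unused budget.

**Lemma 3.** *There is a union $C$ of at most $r$ level sets for which one of the following holds.*

1. *$|R^\star\triangle C|\le(r+1)/\eta$.*
2. *There are an integer $\tau\in[1/\eta,K]$ and a set $R$ with*
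$$|R|\le K-\varepsilon\tau,\qquad |R\triangle C|\le(r+2)\tau,\qquad g(R)\ge(1-11\varepsilon)W.$$

*Proof.* For each integer $a\ge0$, define the level set
$$I_x(a)=\{t:w_x(t)>u_x(R^\star)/(a+1)\}.$$
It has at most $a$ targets outside $R^\star$. Let $C_a$ be given by Lemma 2 for these sets, with $v_x=g_x(R^\star)$. Then $|C_a\setminus R^\star|\le ra$.

Let $\tau\le K$ be the least nonnegative integer with $|R^\star\setminus C_\tau|\le\tau$, and put $C=C_\tau$. Then $|R^\star\triangle C|\le(r+1)\tau$. If $\tau<1/\eta$, the first case holds.

Otherwise, minimality of $\tau$ gives a set $B\subseteq R^\star\setminus C_{\tau-1}$ of size $\tau$. Draw $Z\subseteq B$ from Lemma 2, applied to the sets $I_x(\tau-1)$, and put $R=R^\star\setminus Z$. Both size bounds hold. To bound the gain, write
$$g_x(R)=\frac{\omega_x\delta_x}{\delta_x+d_x}\cdot\frac{w_x(R)}{\delta_x+u_x(R)}.$$
If $Z$ misses $I_x(\tau-1)$, then $w_x(Z)\le|Z|\,u_x(R^\star)/\tau\le2\varepsilon u_x(R^\star)$. So every agent with $g_x(R^\star)>0$ satisfies
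$$\frac{g_x(R)}{g_x(R^\star)}\ge1-\frac{w_x(Z)}{w_x(R^\star)}-2\varepsilon-\mathbf 1[Z\cap I_x(\tau-1)\ne\emptyset].$$
The expected total loss is at most $(4+2+5)\varepsilon W$, and some outcome does at least this well. ∎

The set $C$ may be much larger than $\tau$, and we do not know which of its targets $R$ omits. The next lemma moves these omissions into a known set of size $O(\tau)$.

**Lemma 4 (core).** *There are a constant $\gamma\in(0,1)$ and a list of sets, computable in polynomial time, such that some $C'$ in the list and some $R'\supseteq C'$ satisfy*
$$|C'|+(1+\gamma)|R'\setminus C'|\le K,\qquad g(R')\ge(1-30\varepsilon)W.$$

*Proof.* We list every set that differs in at most $(r+1)/\eta$ targets from a union of at most $r$ level sets. In the first case of Lemma 3, we can then take $C'=R'=R^\star$.

In the second case, put $k=(r+2)\tau$ and $a=\varepsilon\tau/(2r)$. Call a level set $N$ *tight* if $|N\setminus R|\le a$, and *loose* otherwise. Let $I_x$ be the largest tight level set of $x$, possibly empty. Apply Lemma 2 with $v_x=g_x(R)$ to obtain $C_0$. Then $|C_0\setminus R|\le ra=\varepsilon\tau/2$.

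*Pricing the loose sets.* Let $o_x(S)=\sum_{N\text{ loose}}\alpha_{x,N}|N\setminus S|$ and $\bar\sigma_x=\sigma_x(u_x(R))$. The function
$$\Psi(S)=L(S)-\sum_x\bar\sigma_xo_x(S)$$
is affine in $S$. The coefficient of target $t$ is
$$\lambda_t=\ell_t+\sum_x\sum_{N\text{ loose}}\bar\sigma_x\alpha_{x,N}\mathbf 1[t\in N]\ge0.$$
By (1) and (2), the total mass $\mu=\sum_x\sum_{N\text{ loose}}\bar\sigma_x\alpha_{x,N}$ is at most $2W/a$. Take an $(\varepsilon a/k)$-sample of level sets under this mass. Its size is constant. Let $p_t$ be the fraction of sampled sets containing $t$, with $p_t=0$ if $\mu=0$. Then
$$|\lambda_t-(\ell_t+\mu p_t)|\le2\varepsilon W/k.\tag{3}$$

*The core.* Let $B$ consist of the $2k/\varepsilon$ targets of $C\setminus C_0$ with the smallest $\ell_t+\mu p_t$, breaking ties by index. If there are fewer targets, take them all. Put $C'=(C\cup C_0)\setminus B$.

The set $C'$ is determined by $\tau$, constantly many level sets, and the sorted order of the numbers $\ell_t+\mu p_t$. Only $O(m^2)$ orders occur as $\mu$ varies. We can therefore list all candidates for $C'$ in polynomial time.

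*The exchange.* Let $E=C\setminus(C_0\cup B\cup R)$, so $|E|\le k$. If $E=\emptyset$, let $Z=\emptyset$. Otherwise $|B|=2k/\varepsilon$, and so $|B\cap R|\ge k/\varepsilon\ge1/\eta$. Apply Lemma 2 to $B\cap R$ and take a subset of a good outcome. This gives $Z\subseteq B\cap R$ with
$$|Z|=|E|,\qquad \sum_{x:\,I_x\cap Z\neq\emptyset}g_x(R)\le5\varepsilon W.$$

Put $R'=(R\cup C_0\cup E)\setminus Z$. Then $R'\supseteq C'$ and $|R'|\le K-\varepsilon\tau/2$. Also, $R'\setminus C'$ lies in $(R\setminus C)\cup B$, so it has size at most $3k/\varepsilon$. The budget inequality follows with $\gamma=\varepsilon^2/(6(r+2))$.

Every target of $Z$ precedes every target of $E$ in the sorted order. By (3), $\Psi(R')\ge\Psi(R)-4\varepsilon W$.

If $Z$ misses $I_x$, the tight terms of (2) do not increase from $R$ to $R'$. Convexity then gives
$$\varphi_x(u_x(R'))\ge\varphi_x(u_x(R))-\bar\sigma_x\big(o_x(R')-o_x(R)\big).$$
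If $Z$ meets $I_x$, the left side is nonnegative and the right side is at most $3g_x(R)$ by (1). Summing over agents,
$$g(R')\ge g(R)+\Psi(R')-\Psi(R)-15\varepsilon W\ge(1-30\varepsilon)W.\qquad∎$$

### 3.3 Completing the Core

**Lemma 5 (completion).** *Fix $\gamma\in(0,1)$. Given $C$ and $k$, we can compute in deterministic polynomial time a set $S\supseteq C$ with $|S\setminus C|\le(1+\gamma)k$ such that $g(S)\ge(1-7\varepsilon)g(R)$ for every $R\supseteq C$ with $|R\setminus C|=k$.*

*Proof.* Fix the best such $R$. We may assume $g(R)>0$. Put
$$\beta=\gamma/6,\qquad \Lambda=\Lambda(\beta^2),\qquad s=\frac{\varepsilon\beta^2k}{6\Lambda},\qquad a=\frac{\beta s}2.$$
If $s<1$, then $k$ is bounded by a constant and we enumerate all choices of $R$. Assume $s\ge1$.

**Step 1: estimate the counts.** Guess an $(\varepsilon a/2k)$-sample of $R\setminus C$. It has constant size, so we can try all guesses and keep the best output of legal size. The correct guess estimates each $|N\setminus R|$ within $\pm\varepsilon a/2$. It therefore gives numbers $e_N$ with
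$$|N\setminus R|\le e_N\le\min\{|N|,\ |N\setminus R|+\varepsilon a\}.$$
In this proof, $N$ is *tight* if $e_N\le a$, and *loose* otherwise. A loose set has $|N\setminus R|\ge(1-\varepsilon)e_N$.

Start with $C_1=C$. While some tight $N$ has $|N\setminus C_1|>s$, add $N$ to $C_1$. Each addition brings in at least $s/2$ new targets of $R\setminus C$ and at most $a$ others. Hence $|C_1\setminus R|\le(2k/s)a=\beta k$.

**Step 2: solve a concave program.** Split (2) as $u_x=i_x+o_x$, where $i_x$ collects the tight terms and $o_x$ the loose ones. Put $\hat o_x=\sum_{N\text{ loose}}\alpha_{x,N}e_N$ and
$$f(S)=L(S)+\sum_x\varphi_x\big(i_x(S)+\hat o_x\big).$$
The arguments lie in $[0,d_x]$ because $e_N\le|N|$. The function $f$ is monotone, and it is supermodular because each $\varphi_x$ is convex. We have $0\le\hat o_x-o_x(R)\le2\varepsilon u_x(R)$. Convexity and (1) therefore give $f(R)\ge(1-4\varepsilon)g(R)$.

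For $y\in[0,1]^{\mathcal T^-}$, let $S_\theta=\{t:y_t\ge\theta\}$, with $\theta$ uniform in $(0,1]$. Maximize $\mathbb Ef(S_\theta)$ subject to
$$y_t=1\ \ (t\in C_1),\qquad \sum_{t\notin C}y_t\le(1+\beta)k,\qquad \mathbb E\,o_x(S_\theta)\le\hat o_x\ \ (x\in\mathcal X).$$
The constraints are linear in $y$. The objective is the Lovász extension of a supermodular function, so it is concave and piecewise linear. The program can be solved exactly in polynomial time [Lov83, GLS88]. The indicator of $R\cup C_1$ is feasible, so the optimum $V$ is at least $(1-4\varepsilon)g(R)$.

**Step 3: round locally.** Let $0=\theta_0<\theta_1<\dots<\theta_q=\beta$, where the intermediate values are the values of $y$ in $(0,\beta)$. Form $q+1$ covers using Lemma 1 with parameters $\beta^2$ and $s$. An empty set is covered by one empty piece.

- For $1\le j\le q$, cover $S_{\theta_j}\setminus C_1$. Switch each piece on with probability $(\theta_j-\theta_{j-1})/(1-\theta_{j-1})$. A piece that is on contributes all its targets.
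- Cover $S_\beta\setminus C_1$ once more. Each piece $B$ draws a threshold $\theta$ uniformly from $(\beta,1]$ and contributes $B\cap S_\theta$.

All choices are independent. Let $S$ be the union of $C_1$ and all contributions.

Let $M$ be a tight set or a singleton. Since $|M\setminus C_1|\le s$, each cover has a piece containing the part of $M$ in the covered set. Fix one such piece per cover. Define $\theta(M)=\theta_j$ for the first $j$ whose fixed piece is on. If none is on, let $\theta(M)$ be the threshold of the last fixed piece. Index $j$ is first with probability $\theta_j-\theta_{j-1}$. Consequently,
$$S_{\theta(M)}\text{ has the same law as }S_\theta,\qquad\text{and}\qquad S\supseteq M\cap S_{\theta(M)}.\tag{4}$$
In particular, $\Pr[t\in S]\ge y_t$, and so $\mathbb E\,o_x(S)\le\hat o_x$.

**Step 4: bound the value.** Let $I_x$ be the largest tight level set of $x$, possibly empty. Define
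$$U_x=i_x(S_{\theta(I_x)})+\hat o_x,\qquad L'=\sum_t\ell_t\mathbf 1[t\in S_{\theta(\{t\})}],$$
$$\psi=L'+\sum_x\Big[\varphi_x(U_x)+\sigma_x(U_x)\big(\hat o_x-o_x(S)\big)\Big].$$
By (4), $L'\le L(S)$ and $u_x(S)-U_x\le o_x(S)-\hat o_x$. Convexity gives $g(S)\ge\psi$. Also by (4), $\mathbb E[L'+\sum_x\varphi_x(U_x)]=V$.

Neither $\sigma_x(U_x)$ nor $\hat o_x-o_x(S)$ decreases when a piece is switched on or a threshold is lowered. Both have nonnegative means. Harris's inequality [Har60] states that nondecreasing functions of independent variables have nonnegative covariance. Hence $\mathbb E\psi\ge V$.

We will also need the upper bound
$$\psi\le\bar\psi:=L'+\sum_x\big[\varphi_x(U_x)+\sigma_x(U_x)\hat o_x\big].$$
Since $\hat o_x\le U_x$ and $\mathbb EU_x\ge\mathbb E\,u_x(S_\theta)$, inequality (1) gives $\mathbb E\bar\psi\le3V$.

**Step 5: enforce the size.** Let $Y$ be the sum of the sizes of the contributions, and put $k_1=\sum_{t\notin C_1}y_t$. Since $\beta|S_\beta\setminus C_1|\le k_1$,
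$$\mathbb EY\le\frac{(1+\beta^2)k_1+\beta^2|S_\beta\setminus C_1|}{1-\beta}\le(1+3\beta)k_1\le2k.$$
Let $\Xi=(Y-\mathbb EY)^2/(\beta k)^2$. If $\Xi<1$, then
$$|S\setminus C|\le|C_1\setminus C|+Y\le(1+3\beta)(1+\beta)k+\beta k\le(1+\gamma)k.$$

The variable $Y$ is a sum of independent terms in $[0,\Lambda s]$, so its variance is at most $2\Lambda sk$. Conditioning on $\theta(M)$ fixes the outcome of one piece. It also switches off some pieces whose probabilities sum to at most $\beta/(1-\beta)\le1$. All other pieces are unaffected. Thus the mean of $Y$ moves by at most $2\Lambda s$ and its variance does not grow, which gives
$$\mathbb E[\Xi\mid\theta(M)]\le\frac{2\Lambda sk+4\Lambda^2s^2}{\beta^2k^2}\le\varepsilon.$$
Each term of $\bar\psi$ is a nonnegative function of a single $\theta(M)$. Therefore
$$\mathbb E[\psi-\Xi\bar\psi]\ge(1-3\varepsilon)V>0.$$
Take any outcome in which $\psi-\Xi\bar\psi$ is at least its mean. Since $\psi\le\bar\psi$, this outcome has $\Xi<1$. It also has $g(S)\ge\psi\ge(1-3\varepsilon)V\ge(1-7\varepsilon)g(R)$.

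We find such an outcome by conditional expectations. Each threshold has at most $m+1$ relevant ranges. The variable $\psi-\Xi\bar\psi$ is a polynomial of bounded degree in indicators of three kinds of event: a range for $\theta(M)$, the event $t\notin S$, and an outcome for one piece. Each such event restricts the independent choices separately, and so does any intersection of them. All conditional expectations can therefore be computed in polynomial time. ∎

*Proof of Theorem 1.* Every set produced by Algorithm 1 has size at most $K$. One iteration uses the core $C'$ of Lemma 4 and $k=|R'\setminus C'|$. By Lemma 5, it has gain at least $(1-7\varepsilon)(1-30\varepsilon)W\ge(1-37\varepsilon)W$. Rescaling $\varepsilon$ completes the proof. ∎

## 4 Revealing Both Positive and Negative Targets

**Theorem 2.** *Fix $h$ and $\varepsilon>0$. In deterministic polynomial time we can find $S\subseteq\mathcal T$ with $|S|\le K$ and*

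1. *$G(S)\ge(1-1/e-\varepsilon)G^\star$ on negatively $h$-flat instances;*
2. *$G(S)\ge(3/4-\varepsilon)G^\star$ on $h$-flat instances.*

*Unless $\mathrm P=\mathrm{NP}$, no constant ratio above $1-1/e$ is achievable on negatively $h$-flat instances, for either $F$ or $G$.*

**Theorem 3.** *Fix $\varepsilon>0$. On every weighted instance, we can compute in polynomial time a distribution over sets $S$ with $\mathbb E|S|\le K$ and $\mathbb E\,G(S)\ge(1-1/e-\varepsilon)G^\star$.*

Both theorems use one reduction. Put $c_x=1-Q^\emptyset(x)$. For $A\subseteq\mathcal T^+$ and $R\subseteq\mathcal T^-$,
$$G(A\cup R)=\sum_xc_x\left[1-\mathbf 1[A\cap N(x)=\emptyset]\left(1-\frac{Q^R(x)-Q^\emptyset(x)}{c_x}\right)\right].\tag{5}$$
Thus an entire set of negative reveals acts as a single fractional set in a coverage problem. Revealing one positive neighbor of $x$ gains at least $c_x$, so $G^\star\ge\frac1n\sum_xc_x$.

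**Lemma 6.** *Consider $p$ slots, each with a finite family of options in $[0,1]^{\mathcal X}$ of polynomial bit length. A choice $v^1,\dots,v^p$ has value $\sum_xc_x(1-\prod_i(1-v^i_x))$. Suppose the optimum is at least $\frac1n\sum_xc_x$, and each slot has a $(1-\varepsilon)$-approximate oracle for nonnegative linear objectives. Then polynomial time and polynomially many oracle calls suffice to achieve the ratio $(1-3\varepsilon)(1-(1-1/p)^p)$ deterministically.*

*Proof.* Let $\chi(z)=1-(1-z/p)^p$ on $[0,p]$, and let $\Phi(z)=\sum_xc_x\chi(z_x)$. The function $\chi$ is concave and nondecreasing. It satisfies $|\chi''|\le1$ and $\chi(z)\ge\chi(1)\min\{1,z\}$. If $z^\star$ is the sum of the optimal options, then $\Phi(z^\star)\ge\chi(1)\,\mathrm{OPT}\ge\sum_xc_x/(2n)$.

Maintain a distribution over the options of each slot, and let $z$ be the sum of their means. Query all oracles with $\nabla\Phi(z)$, and let $v$ be the sum of the answers. By concavity,
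$$\langle\nabla\Phi(z),v-z\rangle\ge\langle\nabla\Phi(z),(1-\varepsilon)z^\star-z\rangle\ge(1-\varepsilon)\Phi(z^\star)-\Phi(z).$$
Mix in the answers with probability $\rho=\varepsilon/(np^2)$. The second-order loss is at most $\rho^2p^2\sum_xc_x/2\le\rho\varepsilon\Phi(z^\star)$. So the new value of $(1-2\varepsilon)\Phi(z^\star)-\Phi(z)$ is at most $1-\rho$ times the old one. After $\lceil\rho^{-1}\ln(1/\varepsilon)\rceil$ steps, $\Phi(z)\ge(1-3\varepsilon)\Phi(z^\star)$.

Now draw one option per slot independently. By the AM–GM inequality, the expected value is at least $\Phi(z)$. Fix the slots one at a time by conditional expectations. ∎

*Proof of Theorem 2.* Guess the numbers $K^+$ and $K^-$ of positive and negative targets in an optimal solution. Use one slot for the negative sets of size at most $K^-$, with the vectors given by (5). Theorem 1 supplies its oracle.

For part 1, add $K^+$ slots, each choosing a single positive target. Lemma 6 applies, and $1-(1-1/p)^p\ge1-1/e$.

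For part 2, add just one slot, which chooses up to $K^+$ positive targets. Then $p=2$, which gives $3/4$. Its oracle is the PTAS of [CDRS18, Theorem 3]. That theorem applies to any class of coverage instances, closed under deleting sets and elements, with the following property. The union of any two disjoint solutions carries a $K_h$-minor-free graph in which each element covered by both solutions is covered by both ends of some edge between them. A support is such a graph. To handle objective weights, round them down to multiples of $\varepsilon/n$ times the largest weight and duplicate agents.

For hardness, take a maximum coverage instance, with agents as elements and positive targets as sets. Join every agent to one common pool of negative targets, with unit weights. This instance is negatively $3$-flat, since any tree is a support. With a large enough polynomial pool, both $F(S)$ and $G(S)$ are within $1/n$ of the coverage of $S$ for all $|S|\le K$. Feige's $1-1/e$ threshold [Fei98] applies. ∎

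*Proof of Theorem 3.* Proceed as in part 1, but let the negative options be lotteries over at most two sets with expected size at most $K^-$. The function $g$ is supermodular on every instance. Maximizing its Lovász extension subject to $\sum_ty_t\le K^-$ gives an optimal lottery, supported on a chain. A basic optimal distribution on that chain uses at most two sets, with probabilities that are ratios of integers at most $m$. Restricting to such lotteries gives a finite family with an exact oracle. Formula (5) is affine in the negative option, so the value in Lemma 6 is the expected gain. ∎

## 5 Hardness Results

On flat instances, each kind of reveal has a PTAS on its own. Their combination does not.

**Theorem 4.** *Unless $\mathrm P=\mathrm{NP}$, neither $F$ nor $G$ has a PTAS when both kinds of target may be revealed. This holds even with unit weights and neighborhoods that are balls in a planar network.*

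*Proof sketch.* We encode vertex cover on a cubic graph in a grid. Negative targets act along the columns and positive targets along the rows, so the two kinds of constraint can cross. The full proof is in Appendix C.1.

**Theorem 5.** *Consider unit-weight instances in $\mathbb R^3$ that are both threshold graphs and nearest-neighbor graphs. An $\alpha$-approximation for $F$ or $G$ on these instances estimates the optimum of Densest $k$-Subgraph within a factor $59/\alpha$. Under ETH, there is a constant $c_0$ such that no polynomial-time algorithm achieves $\alpha=n^{-1/(\log\log n)^{c_0}}$. Both statements also hold when only negative targets may be revealed.*

*Proof sketch.* We put clusters of negative targets along a short axis and around a circle. A unit ball can contain any chosen pair of clusters, one of each kind, and its agent benefits substantially only if both are mostly revealed. The full proof is in Appendix C.2.

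## 6 Conclusion

In the plane and in networks with a fixed excluded minor, negative reveals can be optimized to any fixed accuracy, whatever the degrees and however influence decays with distance. In three dimensions, a constant factor is impossible under ETH with a hard budget, but possible when the budget holds on average.

The running time in Theorem 1 has a large exponent, polynomial in $1/\varepsilon$ for fixed $h$. The theorem also does not cover the higher-dimensional feature spaces in the experiments of [BNWW26]. It remains open to find a practical algorithm, to determine the best ratio for mixed reveals on planar networks, and to decide whether mixed reveals admit a PTAS in the Euclidean plane.

## A Proof of Proposition 1

We use the standard contraction of Voronoi cells. Give every vertex a list of the targets, ordered by distance with the same tie-breaking rule. The triangle inequality gives the following fact.

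> (∗) If $z$ lies on a shortest path from $v$ to $t$, and $t'$ precedes $t$ in the list of $z$, then $t'$ precedes $t$ in the list of $v$.

Fix a nonempty $Y\subseteq\mathcal T$, and let $\pi(z)$ be the first target of $Y$ in the list of $z$. By (∗), each nonempty cell $\pi^{-1}(t)$ contains a shortest path from each of its vertices to $t$. So the cells are connected. Contract each one. Attach each $t\in Y$ with an empty cell as a leaf to $\pi(z)$, where $z$ is the location of $t$. The resulting graph on $Y$ is $K_h$-minor-free.

A level set $N$ of $x$ is a prefix of the list of $x$. Let $t\in N\cap Y$. By (∗), every vertex $z$ on a shortest path from $x$ to $t$ has $\pi(z)\in N$. Hence $t$ is connected to $\pi(x)$ within $N\cap Y$.

In a normed plane, draw all segments from agents to targets and put a vertex at each endpoint and crossing. This planar network preserves every distance between an agent and a target. ∎

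## B Proof of Lemma 1

Implicit constants depend only on $h$. Let $b=|B|$ and $c=1/(10h^4)$. A *small trace* is a set $N\cap B$ of size at most $s$, where $N$ is a level set. Let $H$ be the graph on $B$ that joins two targets whenever they share a small trace.

**Step 1: $H$ has $O(sb)$ edges.** Following [CS89], put each target in $Y$ independently with probability $p=1/(2s)$. Each edge of $H$ equals some $N\cap Y$ with probability at least $p^2(1-ps)=p^2/2$. In that event it is an edge of the support on $Y$. The support has $O(|Y|)$ edges [Mad67], so $|E(H)|\,p^2/2=O(pb)$.

**Step 2: separating many pairs.**

*Claim.* Let $D,q\ge1$ be integers, and suppose $H[U]$ has maximum degree less than $D$. We can find $X_1\subseteq U$ with $|X_1|\le q^2D/c$ such that the following holds. Any set whose vertices are pairwise joined in $H[U]-X_1$ by paths with at most $q$ vertices has size at most $(1-c)|U|$.

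*Proof.* Let $\nu=|U|$. If $\nu\le1/c$, take $X_1=U$.

Otherwise, say that a vertex of $U$ *touches* a path if it lies on the path or is adjacent to it. Two paths touch if a vertex of one touches the other. Process the $\nu^2$ ordered pairs of vertices in turn. Throughout, $X_1$ is the set of vertices that touch at least $c\nu^2/q$ recorded paths. If the current pair is joined in $H[U]-X_1$ by a path with at most $q$ vertices, record one such path.

At most $qD$ vertices touch any one path, so $|X_1|\le q^2D/c$. Each recorded path touches at most $c\nu^2$ earlier ones. Hence two independent random pairs have touching recorded paths with probability at most $2c+\nu^{-2}\le3c$.

Suppose the conclusion fails. Since $X_1$ only grows, at least a $1-2c$ fraction of the pairs have a recorded path. Let $J$ be $K_h$ with each edge replaced by a path of four edges, and orient its edges arbitrarily. It has at most $2h^2$ edges. Map its vertices independently and uniformly into $U$. Since $4ch^2+6ch^4<1$, some map has both of the following properties:

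- every edge $e$ of $J$ has a recorded path $P_e$;
- the paths of vertex-disjoint edges do not touch.

Let $Y$ be the union of these paths, and let $\Gamma$ be a support on $Y$. Let $V_e$ be the set of vertices of $Y$ that touch $P_e$. Then $V_e$ is connected in $\Gamma$. Indeed, a small trace that meets $P_e$ is a clique of $H$, so its intersection with $Y$ lies in $V_e$, and that intersection is connected in $\Gamma$. Such traces join consecutive vertices of $P_e$ and attach every other vertex of $V_e$.

If $e$ and $e'$ share an endpoint, then $V_e$ meets $V_{e'}$. If they are at distance at least $2$ in $J$, then $V_e\cap V_{e'}=\emptyset$. Otherwise a common vertex would lie on some $P_{e''}$, and $e''$ would meet both $e$ and $e'$.

For each vertex of $K_h$, unite the sets $V_e$ over its incident edges in $J$. For each edge of $K_h$, unite the sets of its two middle edges. All these unions are connected in $\Gamma$. The union for an edge meets the unions for its two endpoints, and there are no other intersections. This gives a $K_h$ minor in $\Gamma$, a contradiction. ∎

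**Step 3: a balanced separator.** Suppose $H[U]$ has maximum degree less than $D$, where $2\le D\le b$. Put
$$\xi=(D/b)^{1/4},\qquad \rho=1+\left\lceil\frac{\ln(2b/D)}{\ln(1+\xi)}\right\rceil.$$
Delete the set $X_1$ given by the claim for $q=2\rho+1$. Its size is $O(D\xi^{-2}\ln^2(2b/D))=O(\xi b)$.

Next, grow regions as in [LR99]. While the remaining graph has a vertex of degree at least $D/2$, grow a ball around it, starting at radius $1$. Stop when the next layer has at most $\xi$ times the size of the ball. Set the ball aside and delete that layer. The ball starts with at least $D/2$ vertices, so its final radius is at most $\rho$. By the claim, it has at most $(1-c)b$ vertices. The deleted layers contain at most $\xi b$ vertices in total. What remains has maximum degree less than $D/2$.

Now assume that $b/s$ exceeds a large constant. Choose a power of two $D$ within a factor $2$ of $s^{4/5}b^{1/5}$. By Step 1, only $O(sb/D)$ vertices have degree at least $D$. Delete them, and run the procedure above for $D,D/2,\dots,2$. The costs form a geometric series, and only isolated vertices remain at the end. We obtain a set $X$ with
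$$|X|=O\big(b\,(s/b)^{1/5}\big)$$
such that every component of $H-X$ has at most $(1-c)b$ vertices.

**Step 4: recursion.** Group the components into two sets $U_1$ and $U_2$, each of size at most $(1-c)b$. This is possible because $c\le1/3$. Every small trace is a clique, so it lies in $U_1\cup X$ or in $U_2\cup X$. Recurse on these two sets, and stop at size at most $\Lambda s$.

For large $\Lambda$, each child of a set of size $b'$ has size at most $(1-c/2)b'$. The two children have total size $(1+O((s/b')^{1/5}))\,b'$. Along any branch, these factors multiply to at most $\exp(O(\Lambda^{-1/5}))$. This is at most $1+\beta$ for a suitable $\Lambda=O(\beta^{-5})$. The leaves are the required pieces. The recursion has depth $O(\log b)$ and total size at most $2b$ per level, so it takes polynomial time. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 4

Vertex cover is APX-hard on cubic graphs [AK00]. Specifically, for some $\varepsilon_0>0$ it is NP-hard to decide whether a cubic graph on vertices $1,\dots,\nu$ has a cover of size $k$ or needs at least $k+\varepsilon_0\nu$ vertices.

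Number the vertex–edge incidences $1,\dots,3\nu$ so that edge $e$ has incidences $2e-1$ and $2e$. Let $v(i)$ be the vertex of incidence $i$. Put $K=k+3\nu/2$ and $M=10\nu$. Start from the grid $\{0,\dots,\nu\}\times\{0,\dots,3\nu\}$ with unit edge lengths.

- Put a negative target $r_v$ at $(v,0)$ for each vertex $v$. Put $K+2$ further negative targets at $(0,0)$.
- At $z_i=(v(i),i)$, attach a triangle whose other corners hold a positive target $p_i$ and an agent $x_i$. The edge $z_ip_i$ has length $M-v(i)$, and the other two edges have length $M$. Agent $x_i$ has radius $M+i$.
- Put an agent $y_e$ at the midpoint of the grid edge from $(0,2e-1)$ to $(0,2e)$, with radius $M+\frac12$.

The network is planar. The distance from $x_i$ to $(v,0)$ is $M+i+|v-v(i)|$. Every positive target other than $p_i$ is at distance at least $2M-\nu>M+i$ from $x_i$. Hence $N(x_i)=\{p_i,r_{v(i)}\}$.

The distance from $y_e$ to $p_i$ is $M+|2e-\frac12-i|$. So $y_e$ sees exactly $p_{2e-1}$, $p_{2e}$ and all the negative targets.

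Subdivide each edge of the cubic graph twice. This raises the vertex cover number by exactly $3\nu/2$. The vertices of the new graph correspond to the targets $r_v$ and $p_i$, and its edges correspond to the $n=9\nu/2$ agents. For $|S|\le K$, an agent has $Q^S=1$ if $S$ covers its edge, and $Q^S\le1/2$ otherwise.

In the first case, $F^\star=n$. In the second, every feasible set leaves at least $\varepsilon_0\nu$ edges uncovered, so $F^\star\le n-\varepsilon_0\nu/2$. This is a constant gap for $F$, and subtracting $F(\emptyset)$ only widens it. ∎

### C.2 Proof of Theorem 5

Take a graph on vertices $1,\dots,\nu$ with at least one edge, and let $2\le k\le\nu$. Write $D_k$ for the largest number of edges spanned by at most $k$ vertices. Choosing a random $k$-subset shows that $D_{4k}\le28D_k$. Put
$$c=\nu^2,\qquad K=2kc,\qquad \zeta=\frac1{4\nu^2},\qquad \beta=\frac\zeta\nu.$$

**Construction.** Let $e(t)=\big(\frac{1-t^2}{1+t^2},\frac{2t}{1+t^2},0\big)$. For $t,t'\in[0,1]$ we have $|t-t'|\le\|e(t)-e(t')\|\le2|t-t'|$. For $j\in[\nu]$ and $l\in[K]$, put
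$$e_{jl}=e\Big(\frac{j-1}\nu+\frac{l-1}{8\nu K}\Big).$$
These are distinct rational unit vectors. They satisfy $\|e_{jl}-e_{j1}\|^2\le\zeta/4$, and $\|e_{jl}-e_{j'1}\|^2>\zeta$ for $j'\ne j$.

Place $c$ negative targets at each of the sites $a_i=(0,0,i\beta)$ and $b_j=(2-\zeta)e_{j1}$. For every ordered adjacent pair $(i,j)$ and every $l\in[K]$, place an agent at $a_i+e_{jl}$ and a positive target at $a_i+2e_{jl}$. The squared distances from this agent are:

| Destination | Squared distance |
|---|---|
| $a_{i'}$ | $1+(i-i')^2\beta^2$ |
| $b_{j'}$ | $(1-\zeta)^2+(2-\zeta)\lVert e_{jl}-e_{j'1}\rVert^2+i^2\beta^2$ |
| $a_{i'}+2e_{j'l'}$ | $1+2\lVert e_{jl}-e_{j'l'}\rVert^2+(i-i')^2\beta^2$ |

The middle entry is at most $(1-\zeta)^2+\zeta/2+\zeta^2\le1$ when $j'=j$. Otherwise it exceeds $(1-\zeta)^2+(2-\zeta)\zeta=1$. So, with threshold $1$, the agent sees exactly its own positive target and the $2c$ negative targets at $a_i$ and $b_j$. All agents have degree $2c+1$, so this is also a nearest-neighbor graph.

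**Lower bound.** Reveal all targets at $a_i$ and $b_i$ for the vertices $i$ of a densest $k$-subgraph. This gives $Q=1$ to $2KD_k$ agents, each of which gains at least $1/2$. The gain is at least $KD_k$.

**Upper bound.** Let $|S|\le K$. At most $K$ agents have their positive target revealed. At most $4k$ sites have more than half of their targets revealed, and at most $2KD_{4k}$ agents have both sites among these. Every other agent has $Q^S\le2/c$, and there are at most $K\nu^2$ agents. Hence
$$KD_k\le G^\star\le F^\star\le K+56KD_k+2K\le59KD_k.$$
The lower bound uses only negative targets, so these bounds also hold for the restricted problem. The value of an $\alpha$-approximate solution therefore estimates $D_k$ within a factor $59/\alpha$.

Manurangsi [Man17] shows that, under ETH, there is a constant $c_1$ such that no polynomial-time algorithm estimates $D_k$ within $\nu^{1/(\log\log\nu)^{c_1}}$. Since $\nu\le n\le2\nu^5$, the theorem follows with $c_0=c_1+1$. ∎
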